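# New and Old Algorithms for Mixture Estimation Follow One Path, and EM Can Be Fast-Forwarded

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider maximum-likelihood estimation of the proportions in a mixture of $N$ known densities from $P$ observations. Helmbold, Schapire, Singer and Warmuth found experimentally that their EM$_\eta$ and EG$_\eta$ updates behave alike, and that both outrun EM when $\eta>1$. We prove a form of these observations that holds for all data and all time. After a polynomial number of EM iterations, all stable runs of these updates stay close to one curve, and the sum of the learning rates determines the position on it. The bounds involve no condition number, although the remaining motion may be large and take exponentially long. It follows that the limit of EM is close to the relative entropy projection of an early iterate onto the set of maximizers. It also follows that EM can be fast-forwarded: its $t$th iterate can be computed within $\delta$ in time polynomial in the input length, $\log t$ and $1/\delta$, and its limit in time polynomial in the input length and $1/\delta$.

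## 1. Introduction

Fitting the proportions of a mixture of known densities is among the oldest uses of the EM algorithm [15]. The same iteration is the Richardson–Lucy method of deconvolution, the standard reconstruction method of emission tomography [16], and Cover's algorithm for log-optimal portfolios [5]. The log-likelihood is concave but often nearly flat, and it may have many maximizers. Very different vectors then fit the sample almost equally well, and the algorithm decides which one is reported.

Helmbold, Schapire, Singer and Warmuth [11] derived updates for this problem by trading the linearized log-likelihood, multiplied by a learning rate $\eta$, against a distance from the current vector. The relative entropy gives the exponentiated gradient update EG$_\eta$. The $\chi^2$ distance gives EM$_\eta$, which is EM when $\eta=1$. They showed that single steps of the two updates agree to first order. In their experiments whole runs performed alike, and rates above one were faster than EM.

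Existing theory explains this only in part. The analysis of Peters and Walker [14], [15], extended in [1], shows the benefit of $\eta>1$ near a nondegenerate maximizer. Reaching such a neighborhood can take a number of iterations exponential in the input length. The global results show that EM converges [5], [7], [16], with error at most $(\ln N)/t$ in log-likelihood (see also [4]). They do not say where the iterates are.

Even the endpoint of EM is poorly understood. When EG$_\eta$ converges to a maximizer, it selects the one nearest to the start in relative entropy [10]. Byrne proved the same for the related SMART algorithm and raised the question of which solution EM selects [2], [3]. Gunasekar et al. [10] showed that the projection formula fails for natural gradient methods with finite steps, a class that contains EM$_\eta$. For diagonal linear networks, Even et al. [8] repair the formula with a correction that sums second-order terms over the entire run. Evaluating such a correction requires running the algorithm to convergence.

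We show that the choice of update matters only during a polynomially long warm-up. Suppose the log-likelihood is within an inverse polynomial of its maximum. Continue with any update between EM$_\eta$ and EG$_\eta$, using any bounded learning rates that pass the usual test of sufficient increase. The run then stays near the solution of one differential equation forever. For rates bounded below two the test holds automatically. In this sense EM$_\eta$ with $1<\eta<2$ is EM played $\eta$ times faster, on every data set.

The same curve can be followed with implicit steps whose learning rates grow geometrically. This replaces $t$ iterations of EM by a number of concave maximizations proportional to $\log t$. We know of no earlier polynomial-time method for approximating either the late iterates of EM or its limit. The polynomials have high degree, and we have not tried to optimize them. We do show that the warm-up must last at least $P$ iterations.

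The main difficulty is that the one-step discrepancies between EM$_\eta$ and EG$_\eta$ accumulate. The obvious bound on their weighted sum is of order $\ln N$, however late the summation begins. A large sum, though, would force the gradient either to point the same way for a long time or to oscillate quickly. A relative entropy bound excludes the first possibility, and monotonicity of the gradient excludes the second.

To pass from this estimate to whole paths we adapt two known ideas. Mirror descent on a quadratic is gradient descent on a convex dual problem [17], and gradient flows of convex functions admit error estimates without exponential growth [13].

## 2. Definitions and Problem Statement

For probability vectors $v,w$ let $\mathrm{RE}(v\|w)=\sum_i v_i\ln(v_i/w_i)$. Pinsker's inequality states that $\|v-w\|_1^2\le2\,\mathrm{RE}(v\|w)$. We study the following problem.

**Input:** A non-negative $P\times N$ matrix $X$ with no zero row or column, a positive probability vector, a number $t\in\{0,1,\dots,\infty\}$, and $\delta>0$.

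**Goal:** Locate, within $\ell_1$ distance $\delta$, the vector that an update reaches from the given one after $t$ iterations.

Write $x_p$ for the $p$th row and $\mathbb E$ for the average over $p$. For $f\in\mathbb R^P$ put $\|f\|^2=\mathbb E f_p^2$. The log-likelihood is $\mathrm{LogLike}(w)=\mathbb E\ln(x_p\cdot w)$. Its maximizers among probability vectors are the *ML solutions*, and $\mathrm{gap}(w)$ is the maximum minus $\mathrm{LogLike}(w)$. Define
$$g_i(w)=\mathbb E\frac{x_{p,i}}{x_p\cdot w},\qquad d_i(w)=g_i(w)-1,\qquad \sigma(w)^2=\sum_iw_id_i(w)^2 .$$
A direct calculation and concavity give
$$w\cdot d(w)=0,\qquad v\cdot d(w)\ge \mathrm{gap}(w)-\mathrm{gap}(v).\tag{1}$$

Since the logarithm is strictly concave, $Xu$ is the same for all ML solutions $u$. Hence so is $u\cdot d(w)$. For positive $w$, let $\Pi(w)$ be the ML solution minimizing $\mathrm{RE}(\cdot\|w)$. Csiszár's inequality [6] states that every ML solution $u$ satisfies
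$$\mathrm{RE}(u\|w)\ge \mathrm{RE}(u\|\Pi(w))+\mathrm{RE}(\Pi(w)\|w).\tag{2}$$

Rescaling a row changes neither $\mathrm{gap}$ nor $d$. In the analysis we therefore assume that $x_p\cdot u=1$ for all $p$. Put $c_i=1-\mathbb E x_{p,i}$. The optimality conditions say that $0\le c_i\le1$, and that $c_i=0$ whenever some ML solution has $u_i>0$. In particular $x_{p,i}\le P$. With
$$y_p(w)=x_p\cdot w,\qquad \rho_p(w)=\frac1{y_p(w)}-1,\qquad b_i(w)=\mathbb E[x_{p,i}\,\rho_p(w)],$$
we have
$$d_i(w)=b_i(w)-c_i,\qquad \mathrm{gap}(w)=\mathbb E[y_p-1-\ln y_p]+c\cdot w.\tag{3}$$

## 3. The Updates

A *run* is a sequence of probability vectors with
$$w_{t+1,i}=\frac{w_{t,i}\,m_{t,i}}{Z_t},\qquad \max\{0,\,1+\eta_td_i(w_t)\}\le m_{t,i}\le e^{\eta_td_i(w_t)},\tag{4}$$
where $Z_t$ normalizes, $\eta_t>0$ and $\sum_t\eta_t=\infty$. The upper end is EG$_\eta$. The lower end is EM$_\eta$, with any negative weights set to zero. For $\eta_t=1$ the lower end is the EM update $w_{t+1,i}=w_{t,i}g_i(w_t)$. The multipliers may be chosen arbitrarily in between, so the power update $m_{t,i}=g_i(w_t)^{\eta_t}$ with $\eta_t\ge1$ is also covered.

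A run is *stable*, with parameters $\bar\eta$ and $\alpha>0$, if for all $t$
$$\eta_t\le\bar\eta,\qquad \mathrm{LogLike}(w_{t+1})-\mathrm{LogLike}(w_t)\ge\alpha\,\eta_t\,\sigma(w_t)^2.\tag{5}$$
Since $\sigma^2$ is the derivative of the gain at $\eta=0$, this is the Armijo test of a line search. The *elapsed time* is $\tau_t=\sum_{l<t}\eta_l$, and we write $w(\tau)=w_t$ for $\tau_t\le\tau<\tau_{t+1}$.

The *flow* from a positive vector $w_0$ is the solution of
$$z_i'(\tau)=z_i(\tau)\,d_i(z(\tau)),\qquad z(0)=w_0 .$$
The likelihood does not decrease along the flow, so the flow exists for all time. By (1), every ML solution $u$ satisfies $\frac{d}{d\tau}\mathrm{RE}(u\|z)=-u\cdot d(z)\le-\mathrm{gap}(z)$. Thus
$$\int_0^\infty \mathrm{gap}(z(\tau))\,d\tau\le \mathrm{RE}(u\|w_0).\tag{6}$$
As is well known, the flow converges to $\Pi(w_0)$. Indeed, a cluster point $u'$ is an ML solution, so $\mathrm{RE}(u'\|z)$ decreases to zero. The difference $\mathrm{RE}(u\|z)-\mathrm{RE}(u'\|z)$ is constant in time, and therefore non-negative at time zero.

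We also use the *implicit update*, which the authors of [11] linearized to obtain EG$_\eta$:
$$\hat w_{j+1}=\arg\max_w\ \{\eta_j\,\mathrm{LogLike}(w)-\mathrm{RE}(w\|\hat w_j)\}.\tag{7}$$

Finally, let $\gamma>0$ and $L\ge1$. A positive probability vector $w$ is *$(\gamma,L)$-warm* if $\mathrm{gap}(w)\le\gamma$ and $\mathrm{RE}(\Pi(w)\|w)\le L$.

EM produces warm vectors quickly. It never decreases the likelihood, and for every ML solution $u$ it satisfies [7], [16]
$$\mathrm{RE}(u\|w_t)-\mathrm{RE}(u\|w_{t+1})=\sum_iu_i\ln g_i(w_t)\ge \mathrm{gap}(w_t).$$
(When $u_i>0$, Jensen's inequality gives $\ln g_i\ge-\mathbb E[x_{p,i}\ln y_p]$.) So if every entry of the start vector is at least $e^{-L}$, then
$$\text{the $T$th EM iterate is $(L/T,\,L)$-warm.}\tag{8}$$
For the uniform start we may take $L=\max\{1,\ln N\}$.

A warm vector need not be near an ML solution. For the single row $(1,1-\gamma,\dots,1-\gamma)$, the uniform vector has gap $O(\gamma)$. It is at distance $2-2/N$ from the solution, and EM needs order $1/\gamma$ iterations to move it appreciably.

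## 4. Convergence to a Common Path

We first collect some estimates for vectors of nearly maximal likelihood. We then prove that stable runs follow the flow, that rates below two are stable, and that the flow can be computed quickly. The symbols $O(\cdot)$ and $\lesssim$ hide constants depending only on $\bar\eta$ and $\alpha$. When a lemma has such a constant in a hypothesis, the constants in its conclusion may depend on it.

### 4.1. Estimates near the maximum likelihood

**Lemma 1.** *Let $v,w$ be probability vectors with gaps at most $\gamma\le1/(16P)$.*

1. *We have $y_p(w)\in[2/3,3/2]$ and $c\cdot w\le \mathrm{gap}(w)$. Both $\|y(w)-1\|^2$ and $\|\rho(w)\|^2$ are at most $5\,\mathrm{gap}(w)$. All entries of $y(w)-1$, $\rho(w)$ and $b(w)$ have absolute value at most $3\sqrt{P\gamma}$.*
2. *For $f\in\mathbb R^P$, $\sum_iv_i(\mathbb E[x_{p,i}f_p])^2\le\frac32\|f\|^2$. Also $\sigma(w)^2\lesssim \mathrm{gap}(w)$.*
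3. *$v\cdot d(w)\lesssim \mathrm{gap}(v)+\mathrm{gap}(w)$.*
4. *If $h^2=\sum_i(\sqrt{v_i}-\sqrt{w_i})^2$, then*
$$\|\rho(v)-\rho(w)\|^2\lesssim(\sigma(v)+\sigma(w))\,h+\sqrt{P\gamma}\,h^2 .$$

**Proof:** By (3), $c\cdot w\le\mathrm{gap}(w)$ and $y_p-1-\ln y_p\le1/16$. The latter forces $y_p\in[2/3,3/2]$. On this interval both $(y-1)^2$ and $(1/y-1)^2$ are at most $5(y-1-\ln y)$. Part 1 follows, using $|f_p|\le\sqrt P\|f\|$ and $\mathbb Ex_{p,i}\le1$.

By Cauchy–Schwarz, $(\mathbb E[x_{p,i}f_p])^2\le\mathbb E[x_{p,i}f_p^2]$. Averaging with weights $v_i$ gives the first claim of part 2. The second follows from $d_i^2\le2b_i^2+2c_i$.

Part 3 follows from the identity
$$v\cdot d(w)=\mathbb E[(y_p(v)-y_p(w))\rho_p(w)]+c\cdot w-c\cdot v.$$

For part 4, we have
$$\|\rho(v)-\rho(w)\|^2\lesssim\mathbb E\frac{(y_p(v)-y_p(w))^2}{y_p(v)y_p(w)}=(v-w)\cdot d(w)+(w-v)\cdot d(v).$$
Write $v_i-w_i=2\sqrt{w_i}(\sqrt{v_i}-\sqrt{w_i})+(\sqrt{v_i}-\sqrt{w_i})^2$ and use $d_i\le b_i\le3\sqrt{P\gamma}$. This gives $(v-w)\cdot d(w)\le2\sigma(w)h+3\sqrt{P\gamma}\,h^2$. The other term is symmetric. ∎

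### 4.2. Tracking proofs for stable runs

**Theorem 1.** *For all $\bar\eta,\alpha>0$ there are $C,\Delta_0>0$ such that the following holds for every $X$. Let $w_0$ be $(\gamma,L)$-warm, let $z$ be the flow from $w_0$, and suppose that*
$$\Delta=(P^3L^{14}\gamma)^{1/24}\le\Delta_0 .$$
*Then every stable run from $w_0$ satisfies*
$$\mathrm{RE}(w(\tau)\|z(\tau))\le C\Delta^2\qquad\text{for all }\tau\ge0.\tag{9}$$
*For all $\tau>0$,*
$$\mathrm{gap}\big(w((1+\Delta)\tau)\big)\le \mathrm{gap}(z(\tau))+C\Delta/\tau,\tag{10}$$
*and (10) also holds with $w$ and $z$ exchanged. Furthermore, the run converges to an ML solution $w_\infty$, and*
$$\mathrm{RE}(w_\infty\|\Pi(w_0))\le C\Delta^4/L.\tag{11}$$

**Proof:** Put
$$\theta=3\sqrt{P\gamma},\qquad \varepsilon=\Delta^4/L=\sqrt P\,L^{4/3}\gamma^{1/6}.$$
Then $\gamma\le\theta$ and $\theta L\lesssim\varepsilon$. By the choice of $\Delta_0$ we may take $\theta$ and $\varepsilon$ below any fixed constant. All points of the run and of the flow have gap at most $\gamma$, so Lemma 1 applies to them.

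We begin with a single step. From (1), (4) and $e^s\le1+s+s^2$ for $s\le1$, we get $1\le Z_t\le1+\eta_t^2\sigma(w_t)^2$. By (5),
$$0\le\zeta_t:=\sum_{l<t}\ln Z_l\lesssim\gamma .$$
Also $|\sqrt{m_{t,i}}-1|\le|m_{t,i}-1|\le2\eta_t|d_i(w_t)|$. Normalizing a vector at most doubles its Euclidean distance from a given unit vector. Hence
$$\|\sqrt{w_{t+1}}-\sqrt{w_t}\|_2\le4\eta_t\sigma(w_t).\tag{12}$$

Let $I=\{i:c_i\le2\theta\}$. At every vector of gap at most $\gamma$ we have $|d_i|\le3\theta$ for $i\in I$, and $d_i\le-\theta$ for $i\notin I$. Since $\sum_{i\notin I}w_{0,i}\le\gamma/(2\theta)\le\theta$,
$$\sum_{i\notin I}z_i(\tau)\le\theta e^{-\theta\tau}.\tag{13}$$

Let $D(\tau)=\int_0^\tau d(w(s))\,ds$. For $i\in I$, define the accumulated discrepancy from the exponential update by
$$\Psi_{t,i}=\sum_{l<t}\big(\eta_ld_i(w_l)-\ln m_{l,i}\big).$$
Each summand lies in $[0,\eta_l^2d_i(w_l)^2]$, because $s-\ln(1+s)\le s^2$ for $|s|\le1/2$. Set $\Psi_{t,i}=0$ for $i\notin I$. Then
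$$\ln\frac{w_{t,i}}{w_{0,i}}=D_i(\tau_t)-\Psi_{t,i}-\zeta_t\quad(i\in I),\qquad \ln\frac{w_{t,i}}{w_{0,i}}\le D_i(\tau_t)\quad(\text{all }i).\tag{14}$$

The central step is the following bound, which does not grow with $t$.

**Lemma 2.** *Suppose that $\int_0^{\tau_t}\mathrm{gap}(w(s))\,ds\le3L$. Let $v$ be a probability vector with $\mathrm{gap}(v)\le\gamma$, $\tau_t\,\mathrm{gap}(v)\le L$ and $\mathrm{RE}(v\|w_0)\lesssim L$. Then $v\cdot\Psi_t\lesssim\varepsilon$.*

**Proof:** Abbreviate $b(s)=b(w(s))$, and likewise for $\rho$ and $\sigma$. Let
$$Q=\int_0^{\tau_t}\sum_iv_ib_i(s)^2\,ds .$$
For $i\in I$ we have $d_i^2\le2b_i^2+4\theta c_i$. Since $\tau_t\,c\cdot v\le L$, this gives $v\cdot\Psi_t\lesssim Q+\theta L$. It suffices to prove $Q\lesssim\varepsilon$. Parts 1 and 2 of Lemma 1 already give the crude bounds $Q\lesssim L$ and $v\cdot\Psi_t\lesssim L$.

We first show that the integral of $b$ stays bounded. Write $a_+=\max\{a,0\}$ and let $l\le t$. Splitting the logarithm at $v_i$ and using $(\ln a)_+\le a$ gives
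$$\sum_iv_i\Big(\ln\frac{w_{l,i}}{w_{0,i}}\Big)_+\le \mathrm{RE}(v\|w_0)+2 .$$
For $i\notin I$ we have $D_i(\tau_l)\le0$. So (14) and the crude bound yield $\sum_iv_iD_i(\tau_l)_+\lesssim L$. By (1), $v\cdot D(\tau_l)\ge-\tau_l\,\mathrm{gap}(v)\ge-L$. Therefore $\sum_iv_i|D_i(\tau_l)|\lesssim L$. Since $b=d+c$,
$$\sum_iv_i\Big|\int_0^{\tau_l}b_i(s)\,ds\Big|\lesssim L\qquad(l\le t).\tag{15}$$

Next we divide up the time. Put $S_0=L/\gamma$. The gap is nonincreasing, so $(S_0+\tau_l)\,\mathrm{gap}(w_l)\le4L$ for $l<t$. For each $S\in\{S_0,2S_0,4S_0,\dots\}$, consider the block of steps $l<t$ with $S\le S_0+\tau_l<2S$. On this block the gap is at most $4L/S$, and so
$$|b_i|\lesssim\theta_S:=\sqrt{PL/S}.$$

Let $k=S^{2/3}$, which is at least $\bar\eta$ when $\Delta_0$ is small. Cut the block into $O(S/k)$ groups of consecutive steps, each occupying a time interval $J$ of length at most $2k$. Put $e_J=\int_J\sigma(s)^2ds$. By (5), the sum over the block satisfies $\sum_Je_J\lesssim L/S$.

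On each interval we split the mean square into the squared mean and the variance:
$$\int_Jb_i^2=\frac1{|J|}\Big(\int_Jb_i\Big)^2+\frac1{2|J|}\int_J\!\int_J(b_i(s)-b_i(s'))^2\,ds\,ds' .$$
The first term is $O(\theta_S|\int_Jb_i|)$. By (15), its average with weights $v_i$ is $O(\theta_SL)$.

For the second term, (12) shows that the square roots of any two iterates in $J$ are within Euclidean distance $h=4\int_J\sigma\lesssim\sqrt{ke_J}$. By parts 2 and 4 of Lemma 1, the weighted average of the second term is at most a constant times
$$\frac1{|J|}\int_J\!\int_J\|\rho(s)-\rho(s')\|^2\,ds\,ds'\ \lesssim\ h\int_J\sigma+k\,\theta_Sh^2\ \lesssim\ (k+\theta_Sk^2)\,e_J .$$

The block therefore contributes to $Q$ at most a constant times
$$\frac Sk\,\theta_SL+(k+\theta_Sk^2)\frac LS\ \lesssim\ \sqrt P\,L^{3/2}S^{-1/6}.$$
Summing this geometric series over $S$ gives $Q\lesssim\sqrt P\,L^{3/2}S_0^{-1/6}=\varepsilon$. ∎

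We now remove the first hypothesis of the lemma. Let $u=\Pi(w_0)$, which is supported on $I$. Suppose inductively that the integral of the gap up to $\tau_{t-1}$ is at most $2L$. The integral up to $\tau_t$ is then at most $2L+\bar\eta\gamma\le3L$, so Lemma 2 applies with $v=u$. By (1) and (14),
$$\int_0^{\tau_t}\mathrm{gap}(w(s))\,ds\le u\cdot D(\tau_t)\le \mathrm{RE}(u\|w_0)+u\cdot\Psi_t+\zeta_t\le \mathrm{RE}(u\|w_0)+O(\varepsilon).\tag{16}$$
The right side is at most $2L$, which completes the induction. Thus (16) holds for all $t$.

The next lemma compares a path with the flow. We state it for a general path because Section 4.4 uses it again.

**Lemma 3.** *Let $w(\tau)$ be a piecewise constant path of probability vectors whose gap is nonincreasing, is at most $\gamma$, and has integral at most $2L$. Put*
$$R(\tau)=\int_0^\tau\big(d(w(s))-d(z(s))\big)\,ds .$$
*Suppose that for all $\tau$*
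$$w(\tau)\cdot R(\tau)\ge \mathrm{RE}(w(\tau)\|z(\tau))-O(\varepsilon),\qquad z(\tau)\cdot R(\tau)\le O(\varepsilon).\tag{17}$$
*Then $\mathrm{RE}(w(\tau)\|z(\tau))\lesssim\Delta^2$. Moreover $|v\cdot R(\tau)|\lesssim\Delta^2$ for every probability vector $v$ with $\mathrm{gap}(v)\le\min\{\gamma,2L/\tau\}$.*

**Proof:** We have $R_i(\tau)=\mathbb E[x_{p,i}\lambda_p(\tau)]$, where $\lambda(\tau)=\int_0^\tau(\rho(w(s))-\rho(z(s)))\,ds$. Since $\rho_p=(1-y_p)+(1-y_p)^2/y_p$, we can write $\lambda=-\mu+\nu$ with
$$\mu(\tau)=\int_0^\tau\big(y(w(s))-y(z(s))\big)\,ds,\qquad \mathbb E|\nu_p(\tau)|\lesssim L .$$
The last bound uses part 1 of Lemma 1 and the integrals of the two gaps. If $v,v'$ have gaps at most $\gamma$, then $|y_p(v)-y_p(v')|\le2\theta$. Therefore
$$(v-v')\cdot R(\tau)=-\mathbb E\big[(y_p(v)-y_p(v'))\,\mu_p(\tau)\big]+O(\theta L).\tag{18}$$

Take $v=w(\tau)$ and $v'=z(\tau)$. The expectation in (18) is then the derivative of $\frac12\|\mu\|^2$ for almost every $\tau$, and the left side is at least $-O(\varepsilon)$ by (17). Hence $\|\mu(\tau)\|^2\lesssim\varepsilon\tau$.

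Now let $v,v'$ be any vectors with gaps at most $\min\{\gamma,2L/\tau\}$. Then $\|y(v)-y(v')\|\lesssim\sqrt{L/\tau}$, and (18) gives
$$|(v-v')\cdot R(\tau)|\lesssim\sqrt{L/\tau}\,\sqrt{\varepsilon\tau}+\varepsilon\lesssim\Delta^2 .$$
Both $w(\tau)$ and $z(\tau)$ are such vectors. Applying the bound to this pair and using (17) proves the first claim. Comparing $v$ with $z(\tau)$ bounds $v\cdot R(\tau)$ from above, and comparing it with $w(\tau)$ bounds it from below. ∎

We check (17) for our run. Let $\tau_t\le\tau<\tau_{t+1}$ and abbreviate $z=z(\tau)$. Then $R_i(\tau)=D_i(\tau)-\ln(z_i/w_{0,i})$. By (1), $w_t\cdot D(\tau)=w_t\cdot D(\tau_t)$. So (14) gives $w_t\cdot R(\tau)\ge \mathrm{RE}(w_t\|z)$, which is the first inequality.

For the second, (14) and (3) give
$$R_i(\tau)\le\ln\frac{w_{t,i}}{z_i}+\Psi_{t,i}+\zeta_t+\bar\eta\theta\quad(i\in I),\qquad R_i(\tau)\le2\theta\tau\quad(i\notin I).$$
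By (13), the indices outside $I$ contribute at most $2\theta^2\tau e^{-\theta\tau}\le\theta$ to $z\cdot R(\tau)$. Also by (13),
$$\sum_{i\in I}z_i\ln\frac{w_{t,i}}{z_i}\le\sum_{i\in I}(w_{t,i}-z_i)\le\theta .$$
It remains to bound $z\cdot\Psi_t$. By (6), $\tau\,\mathrm{gap}(z)\le L$. By part 3 of Lemma 1,
$$\mathrm{RE}(z\|w_0)=\int_0^\tau z\cdot d(z(s))\,ds\lesssim L .$$
Lemma 2 with $v=z$ now gives $z\cdot\Psi_t\lesssim\varepsilon$. This proves (17), and (9) follows from Lemma 3.

For (10), put $\tau'=(1+\Delta)\tau\le2\tau$ and $v=z(\tau)$. By (1) and Lemma 3,
$$\begin{aligned}\Delta\tau\,\big(\mathrm{gap}(w(\tau'))-\mathrm{gap}(v)\big)&\le\int_\tau^{\tau'}v\cdot d(w(s))\,ds\\&=v\cdot(R(\tau')-R(\tau))-\mathrm{RE}(v\|z(\tau'))\ \le\ O(\Delta^2).\end{aligned}$$
For the exchanged inequality take $v=w(\tau)$. Then
$$\Delta\tau\,\big(\mathrm{gap}(z(\tau'))-\mathrm{gap}(v)\big)\le\int_\tau^{\tau'}v\cdot d(z(s))\,ds\le \mathrm{RE}(v\|z(\tau))\lesssim\Delta^2 .$$

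Finally, let $w_\infty$ be a cluster point of the run. By (16) it is an ML solution, so it is supported where $c_i=0$. By (1), (14) and Lemma 1,
$$\mathrm{RE}(w_\infty\|w_{t+1})\le \mathrm{RE}(w_\infty\|w_t)+O(\eta_t\,\mathrm{gap}(w_t))+\ln Z_t .$$
The added terms are summable, and $\mathrm{RE}(w_\infty\|w_t)$ tends to zero along a subsequence. It therefore tends to zero. By (14) and (16),
$$\mathrm{RE}(w_\infty\|w_0)-\mathrm{RE}(w_\infty\|w_t)\le w_\infty\cdot D(\tau_t)=u\cdot D(\tau_t)\le \mathrm{RE}(u\|w_0)+O(\varepsilon).$$
Letting $t\to\infty$ and applying (2) proves (11). ∎

Any two stable runs from the same warm vector are thus within $\ell_1$ distance $O(\Delta)$ at all equal elapsed times. They may use different updates and different learning rates.

### 4.3. Stability for learning rates below two

The range $\eta<2$ is familiar from the local theory [14], [15]. It remains safe at every vector of nearly maximal likelihood.

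**Theorem 2.** *For every $\bar\eta<2$ there is $\gamma_0>0$ with the following property. Every run with $P\,\mathrm{gap}(w_0)\le\gamma_0$ and all $\eta_t\le\bar\eta$ is stable, with $\alpha=(2-\bar\eta)/12$.*

**Proof:** By induction it suffices to consider one step from a vector $w$ with $P\,\mathrm{gap}(w)\le\gamma_0$. Put $\theta=3\sqrt{\gamma_0}$ and $q_i=m_i-1$. We have $-2\le\eta d_i\le2\theta$. So (4) shows that $q_i$ has the sign of $d_i$ and that
$$\tfrac13\eta|d_i|\le|q_i|\le(1+2\theta)\,\eta|d_i| .$$

Let $\xi_p=\sum_ix_{p,i}w_iq_i/y_p$, a weighted mean of the $q_i$. Then $\mathbb E\xi_p=\sum_iw_ig_iq_i$, and by Jensen's inequality
$$\mathbb E\xi_p^2\le\sum_iw_ig_iq_i^2\le(1+O(\theta))\,\eta\sum_iw_id_iq_i .$$
The right side is $O(\sigma(w)^2)=O(\mathrm{gap}(w))$, so $|\xi_p|\lesssim\theta$ for every $p$. Since $\ln Z\le\sum_iw_iq_i$, the gain in log-likelihood is
$$\begin{aligned}\mathbb E\ln(1+\xi_p)-\ln Z&\ge\sum_iw_id_iq_i-\big(\tfrac12+O(\theta)\big)\mathbb E\xi_p^2\\&\ge\big(1-\tfrac{\bar\eta}2-O(\theta)\big)\sum_iw_id_iq_i .\end{aligned}$$
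For small $\gamma_0$ this is at least $\frac{2-\bar\eta}{4}\cdot\frac13\eta\,\sigma(w)^2$. ∎

Together with (8), Theorems 1 and 2 give a statement with no hypothesis on the data.

**Corollary 1.** *Fix $0<\eta<2$. There is a constant $C$ such that the following holds. Start EM from a vector with entries at least $e^{-L}$, where $L\ge1$. Let $T\ge CP^3L^{15}$ and $\Delta=(P^3L^{15}/T)^{1/24}$. Then the EM iterates satisfy*
$$\mathrm{RE}(w_\infty\|\Pi(w_T))\le C\sqrt P\,L^{3/2}\,T^{-1/6}.$$
*Let $v_0=w_T,v_1,\dots$ be produced by EM$_\eta$ or by EG$_\eta$. Then for every $t\ge1$,*
$$\|v_{\lfloor t/\eta\rfloor}-w_{T+t}\|_1\le C\Delta,\qquad \mathrm{gap}\big(v_{\lfloor(1+\Delta)^2t/\eta\rfloor}\big)\le \mathrm{gap}(w_{T+t})+\frac{C\Delta}t .$$

The error $\Delta/t$ should be compared with the gap of EM itself, which can be of order $1/t$. The row $(1,1-1/t)$ is an example.

### 4.4. Fast-forwarding EM

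**Theorem 3.** *There is a deterministic algorithm with the following guarantee. Its input is a rational matrix $X$, a positive rational start vector, a number $t$ that is either written in binary or equal to $\infty$, and a rational $\delta\in(0,1)$. It outputs a vector within $\ell_1$ distance $\delta$ of the $t$th EM iterate, or of the EM limit if $t=\infty$. Its running time is polynomial in the input length and $1/\delta$.*

**Proof:** Take a polynomially bounded integer $L\ge1$ such that all entries of the start vector are at least $e^{-L}$. Take $T=\lceil C'P^3L^{15}\delta^{-24}\rceil$ for a large constant $C'$, and put $\gamma=L/T$. Then $\Delta$ is a small multiple of $\delta$.

The algorithm first performs $\min\{t,T\}$ iterations of EM. The EM map is $2$-Lipschitz in the maximum norm of the log-weights. Each $g_i$ is at least the smallest nonzero entry of $X$ divided by $P$ times the largest. So these log-weights are polynomially bounded, and polynomially many of their bits can be computed in polynomial time. Assume from now on that $t>T$, and let $z$ be the flow from $w_T$.

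*Finite $t$.* Let $\varepsilon=\Delta^4/L$, and choose a power of two $\kappa\in[\varepsilon/(2L),\varepsilon/L]$. Apply (7) from $\hat w_0=w_T$ with
$$\eta_j=\kappa(T+\tau_j),\qquad \tau_j=\sum_{l<j}\eta_l .$$
Then $T+\tau_j=T(1+\kappa)^j$, so $O(L^2\delta^{-4}\ln t)$ steps take the elapsed time past $t-T$. Put $\hat w(\tau)=\hat w_{j+1}$ for $\tau_j\le\tau<\tau_{j+1}$. We verify the hypotheses of Lemma 3 for this path.

Let $G_j=\mathrm{gap}(\hat w_j)$. The optimality condition for (7) is
$$\ln\frac{\hat w_{j+1,i}}{\hat w_{j,i}}=\eta_jd_i(\hat w_{j+1})+K_j\tag{19}$$
for a number $K_j$. Averaging with weights $\hat w_{j+1,i}$ shows that $K_j=\mathrm{RE}(\hat w_{j+1}\|\hat w_j)$. Comparing with $w=\hat w_j$ in (7) gives $0\le K_j\le\eta_j(G_j-G_{j+1})$, so the gap is nonincreasing. Averaging (19) with the weights $\Pi(w_T)$, summing over $j$ and using (1) gives $\sum_j\eta_jG_{j+1}\le L$. Since $\eta_{j+1}-\eta_j=\kappa\eta_j$, summation by parts gives
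$$\sum_jK_j\le\eta_0G_0+\kappa\sum_j\eta_jG_{j+1}\le2\kappa L\le2\varepsilon .$$

For $\tau_j\le\tau<\tau_{j+1}$, summing (19) yields
$$R_i(\tau)=\ln\frac{\hat w_{j+1,i}}{z_i(\tau)}-\sum_{l\le j}K_l-(\tau_{j+1}-\tau)\,d_i(\hat w_{j+1}).$$
By (1), $\hat w(\tau)\cdot R(\tau)\ge \mathrm{RE}(\hat w(\tau)\|z(\tau))-2\varepsilon$. By (1) and (6),
$$z(\tau)\cdot R(\tau)\le\eta_j\,\mathrm{gap}(z(\tau))\le\kappa(T+\tau)\,\mathrm{gap}(z(\tau))\le2\varepsilon .$$
Lemma 3 shows that $\hat w(t-T)$ is within $O(\Delta)$ of $z(t-T)$. By Theorems 1 and 2, so is the EM iterate $w_t$. The algorithm outputs an approximation of $\hat w(t-T)$.

It remains to account for precision. All vectors of gap at most $\gamma$ lie in the rational polytope of probability vectors satisfying $x_p\cdot w\ge\max_ix_{p,i}/(2P)$ for all $p$. On this polytope $g$ is $4P^2$-Lipschitz from $\ell_1$ to $\ell_\infty$. We store the unnormalized log-weights
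$$\ell_0=\ln w_T,\qquad \ell_{j+1}=\ell_j+\eta_jg(\hat w_{j+1}).$$
Then $\hat w_{j+1}$ maximizes
$$\eta_j\,\mathrm{LogLike}(w)+\ell_j\cdot w-\sum_iw_i\ln w_i$$
over the polytope. This function is $1$-strongly concave in $\ell_1$. Hence the ellipsoid method [9] finds its maximizer to any polynomial number of bits in polynomial time. Also, a change of $e$ in the maximum norm of $\ell_j$ moves the maximizer by at most $e$. Errors therefore grow by a factor of at most $1+4P^2\eta_j$ per step. Since $\eta_j\le t$ and the number of steps is polynomial, polynomially many bits suffice.

*The limit.* By Corollary 1 it is enough to approximate $u=\Pi(w_T)$. Take a single step (7) from $w_T$ with a large rate $\eta$, obtaining $\hat w$. Comparison with $u$ gives
$$\mathrm{gap}(\hat w)\le L/\eta,\qquad \mathrm{RE}(\hat w\|w_T)\le \mathrm{RE}(u\|w_T).$$

Hoffman's theorem [12] bounds the distance to a nonempty polyhedron by a constant times the largest constraint violation. The constant depends only on the coefficient matrix, and is at most exponential in a polynomial of that matrix's bit length. The ML solutions are the probability vectors $v$ with $Xv=Xu$. So, by Lemma 1, some ML solution $u'$ is within $H\sqrt{L/\eta}$ of $\hat w$, where $\ln H$ is polynomially bounded.

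The entries of $\ln w_T$ are polynomially bounded, and $s\ln s$ is Hölder continuous on $[0,1]$. Thus an $\eta$ with polynomially many bits ensures
$$\|u'-\hat w\|_1\le\delta/8,\qquad \mathrm{RE}(u'\|w_T)\le \mathrm{RE}(u\|w_T)+\delta^2/128 .$$
By (2) and Pinsker's inequality, $\|u'-u\|_1\le\delta/8$. So $\hat w$ is within $\delta/4$ of $u$, and it is computed as above. ∎

## 5. The Need for a Warm-up

Corollary 1 uses a number of iterations polynomial in the sample size. Some such dependence is necessary, even with four densities.

**Theorem 4.** *For every $\delta>0$ and all sufficiently large $P$, there are a $P\times4$ matrix and a start vector with entries at least $1/P$ for which EM satisfies*
$$\|w_\infty-\Pi(w_T)\|_1\ge2-\delta\qquad\text{for every }T\le P.$$

**Proof:** Let $\beta=1/P$. Take $P-1$ copies of the row $(1,0,1-\beta,1-3\beta)$ and one row $(0,1,\beta,2\beta)$. We do not rescale them. Their inner products $y_1,y_2$ with $w$ sum to $1-\beta w_4$. The ML solutions are therefore
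$$u(s)=\big((1-\beta)(1-s),\ \beta(1-s),\ s,\ 0\big),\qquad0\le s\le1 .$$
Fix a large $n$, and then let $P$ be large. Start with the first three weights equal to $e^{-n}$, $\beta$ and $e^{-n}/n$.

Consider
$$V(w)=\ln w_3-(1-\beta)\ln w_1-\beta\ln w_2 .$$
As $P\to\infty$, its initial value is $-\ln n+o(1)$, and $V(u(s))=\ln\frac s{1-s}+o(1)$. It tends to $-\infty$ at $u(0)$ and to $+\infty$ at $u(1)$. Since $g_3=(1-\beta)g_1+\beta g_2$, the flow conserves $V$. Hence $V(\Pi(w_T))=V(w_T)$. An EM step, in contrast, increases $V$ by
$$\ln(1-\beta+\beta a)-\beta\ln a\ \ge0,\qquad a=\frac{g_2}{g_1}=\frac{\beta y_1}{(1-\beta)y_2}.$$

Along the EM run $w_2\le\beta$. So $y_2\le3\beta$, $y_1\ge1-4\beta$ and $a\ge1/4$. Each increase is thus at most $O(\beta)$ as long as $a\le1$.

We also have $g_4\ge(1-3\beta)\max\{g_1,g_3\}$. So $(w_1+w_3)/w_4$ grows by a factor of at most $1/(1-3\beta)$ per step, and remains $O(e^{-n/2})$ for the first $nP/6$ steps. During these steps $w_4\ge0.9$, so $y_2\ge1.8\beta$ and $a\le2/3$. The increase in $V$ is a decreasing function of $a\in(0,1]$, so each of these steps adds at least
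$$\ln(1-\beta/3)+\beta\ln(3/2)\ge\beta/15 .$$

Consequently $V(w_T)\le-\ln n+O(1)$ for $T\le P$, while $\lim_tV(w_t)\ge n/100-\ln n-o(1)$. For large $n$, the parameter $s$ of $\Pi(w_T)$ is near $0$ and that of $w_\infty$ is near $1$. The theorem follows from $\|u(s)-u(s')\|_1=2|s-s'|$. ∎

## 6. Applications and future research

The results divide a run of EM into two phases. During the first, the distance function behind the update matters, and it can change the selected solution almost completely. This phase has polynomial length. During the second, which may be exponentially long, the stable updates between EM$_\eta$ and EG$_\eta$ are interchangeable, and the learning rate only sets the speed.

In imaging, EM is usually stopped early, and the iteration count serves as a regularization parameter. An acceleration is then most useful if it reproduces the images that EM would have produced. Theorem 1 gives this guarantee for stable over-relaxation after the warm-up, and the proof of Theorem 3 gives it for implicit steps of geometrically growing length.

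Several questions remain. For the limit, the necessary warm-up lies between $P$ and $P^3$, up to factors depending on $L$ and the accuracy. The exponents of the accuracy are probably far from the truth. Theorem 3 counts every observation as a separate row and is polynomial in $1/\delta$; we make no claim for counts written in binary or for time polynomial in $\log(1/\delta)$. Finally, the proofs use concavity throughout. It would be interesting to know whether any part of them survives when the densities are estimated along with their proportions.
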